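# How Much Unlabeled Data Does Conditional Density Estimation Need? A Sharp Threshold under Density-Weighted Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral series estimators of a conditional density $f(z|x)$ are analyzed under a smoothness condition weighted by the squared covariate density $p$, which lets $f$ change quickly between clusters. We determine how many unlabeled points are needed to come within a constant factor of the minimax risk with $p$ known, simultaneously for all $p$ in a sufficiently large Hölder ball of order $\alpha$. The covariates lie on a flat torus of dimension $d\ge2$, the density $p$ may vanish, and $f$ has Sobolev smoothness $\beta>1/2$ in $z$. The answer changes at $\alpha^*=1+1/(4\beta+1)$. For $\alpha>\alpha^*$, the $n$ labeled pairs are enough. For $1<\alpha<\alpha^*$, the required number of unlabeled points is $n^{\theta+o(1)}$, with an explicit $\theta>1$. For $\alpha=1$ it is finite but superpolynomial, and for $\alpha<1$ no finite number suffices. The upper bounds are attained by a series estimator built on the eigenfunctions of an estimated weighted Laplacian with an added potential.

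## 1 Introduction

In many applications of conditional density estimation, covariates are plentiful and responses are scarce. In photometric redshift estimation, for example, colors are recorded for far more galaxies than spectra are. Unlabeled covariates can reveal clusters, and thereby the places where $f(z|x)$ may change abruptly.

Izbicki and Lee (2016) express this through a bound on $\int\|\nabla_x f(z|x)\|^2dS(x)$, where $dS$ is proportional to $p(x)^2dx$. Related penalties go back at least to Bousquet, Chapelle and Hein (2004). Izbicki and Lee bound the loss of their spectral series estimator by $n^{-1/O(d^2)}$ without unlabeled data, and by $n^{-2\beta/(2\beta+1+\beta d)}$ with unlimited unlabeled data. Here $d$ denotes the intrinsic dimension. Two upper bounds for one estimator do not tell us whether the unlabeled data are needed.

Most earlier work on that issue concerns regression or classification. For regular designs, supervised methods already attain minimax regression rates (Lafferty and Wasserman, 2007; Green, Balakrishnan and Tibshirani, 2021). Singh, Nowak and Zhu (2008) and Azizyan, Singh and Wasserman (2013) prove gains when clusters are separated by narrow gaps, and Niyogi (2013) proves gains from knowing a manifold. Göpfert et al. (2019) show that knowing the marginal and sampling from it can have different consequences. To our knowledge, the value of unlabeled data under the conditions of Izbicki and Lee has not been determined when $p$ may vanish, which is the case where the weighting matters.

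This paper addresses two questions. (i) How smooth must $p$ be for unlabeled data to be unnecessary? (ii) When $p$ is rougher, how many unlabeled points can replace knowledge of $p$? As in Ben-David, Lu and Pál (2008) and Darnstädt, Simon and Szörényi (2013), we compare risks *marginal by marginal*: one estimator must compete, at every $p$, with the best estimator designed for that $p$.

We answer both questions on the torus of dimension $d\geq 2$ (Theorem 2). The critical smoothness $\alpha^*=1+1/(4\beta+1)$ does not depend on $d$. It is set by the smoothness of $f$ in the *response*, and equals $6/5$ when $\beta=1$. The reason is that a conditional density can be sharply peaked at rare covariate values, so that faint connections between clusters affect the risk. To prove this we first find the known-$p$ minimax risk, up to constants, for every continuous $p$ (Theorem 1).

Several ingredients have precedents. Pathak, Wainwright and Xiao (2024) give variational formulas for minimax risks over ellipsoids under random design; our formula must also account for $f$ being a density. Czaja and Ehler (2013) add potentials to Laplacian eigenmaps. Our lower bound starts from the idea of Azizyan et al. (2013) of attaching small pieces at random to one of two clusters. Here the attachments are multiscale networks that connect strongly but cannot be detected from the sample.

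Sec. 2 describes the estimator, Sec. 3 states the results, and Sec. 4 gives examples. Sec. 5 concludes. All proofs are in the Appendix.

## 2 Methodology

We observe i.i.d. pairs $(Z_1,X_1),\dots,(Z_n,X_n)$ and $m$ further independent copies of $X$. Here $Z\in[0,1]$, and $X\in\mathbb T^d=\mathbb R^d/\mathbb Z^d$ has distribution $P$ with continuous density $p$. The loss is
$$L(\hat f,f)=\iint\big(\hat f(z|x)-f(z|x)\big)^2dz\,dP(x).$$
Let $\phi_0=1,\phi_1,\phi_2,\dots$ be the Fourier basis, and put $f_i(x)=\mathbb E[\phi_i(Z)|X=x]$. Note that $|f_i|\le\sqrt2$. Define
$$\mathcal E(g)=\int_{\{p>0\}}|\nabla g|^2p^2\,dx,\qquad \mathcal D=\{g\in L^2(P)\cap H^1_{\rm loc}(\{p>0\}):\mathcal E(g)<\infty\}.$$
This form is densely defined. It is closed because $p$ is locally bounded below on $\{p>0\}$. For vector-valued functions, we sum $\mathcal E$ over components.

**Choosing a spectral basis.** When $p$ vanishes, the operator associated with $\mathcal E$ can have many low modes that live on sets of negligible probability. We remove them with a potential.

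Call a finite vector $\Psi=(\Psi_1,\dots,\Psi_J)$ of functions in $\mathcal D$ a *feature map* if $\int\langle e,\Psi\rangle^2dP\le|e|^2/n$ for all $e\in\mathbb R^J$. For $\lambda>0$, let
$$D(\lambda)=\sup_{\Psi}\Big\{\int\min(1,|\Psi|^2)\,dP-\frac{\mathcal E(\Psi)}{\lambda}\Big\},\tag{1}$$
with the supremum over all feature maps. Constant maps show that $1/n\le D(\lambda)\le1$. Definition (1) also makes sense for any finite measure and any closed, densely defined, nonnegative form. The next lemma holds in that generality.

**Lemma 1.** *There is a function $U$ with values in $[0,1]$ and the following property. Let $V$ be the spectral subspace, for the interval $[0,1/2]$, of the operator with form $\mathcal E(g)/\lambda+\int Ug^2dP$. Then $\dim V\le2nD(\lambda)$, and every bounded $g\in\mathcal D$ satisfies*
$$\operatorname{dist}_{P}^2(g,V)\le 2\mathcal E(g)/\lambda+2D(\lambda)\|g\|_\infty^2 ,$$
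*where $\operatorname{dist}_P$ is the distance in $L^2(P)$.*

**Computing the estimator from data.** Given a finite-dimensional space $V$ and a cutoff $I$, regress $\phi_i(Z)$ on $V$ by minimum-norm least squares, using the last $\lceil n/2\rceil$ pairs. Truncate the fit to $[-\sqrt2,\sqrt2]$ and call it $\hat f_i$. The estimator is
$$\hat f(z|x)=1+\sum_{i=1}^I\hat f_i(x)\phi_i(z).\tag{2}$$

### 2.1 Estimating the Operator and Tuning of Parameters

When $P$ is unknown and $\alpha\geq1$, we estimate the operator from the other $N=m+\lfloor n/2\rfloor$ covariates. The constant $C_0$ below is large and depends only on the Hölder class.

**Algorithm 1.**

1. Put $w=1/\lceil(N/\log N)^{1/(\alpha+d)}\rceil$ and $t=C_0w^\alpha$. Compute the histogram $\hat p$ on the grid of side $w$.
2. Let $\Omega$ be the interior of the union of the closed cells on which $\hat p\ge t/2$.
3. Define $\hat D$ by (1), using the measure $\hat P=2\hat p\,dx$ on $\Omega$ and the form $\hat{\mathcal E}(g)=16\int_\Omega|\nabla g|^2\hat p^2$ on $H_0^1(\Omega)$.
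4. Let $\hat I$ be the largest integer $I\le n$ with $I^{2\beta+1}\hat D(I^{2\beta})\le4$.
5. Obtain $\hat V$ from Lemma 1 for $\hat P$, $\hat{\mathcal E}$ and $\hat\lambda=\hat I^{2\beta}$, and extend its elements by zero. Return (2) with $\hat V$ and $\hat I$.

Step 4 is well defined because $\hat D\le2$. The histogram takes finitely many values, so all choices are measurable.

## 3 Theory

Our first two assumptions are the smoothness conditions of Izbicki and Lee in integrated form. We fix both radii at one and drop the normalizing constant of $S$. Throughout, $\beta>1/2$.

**Assumption 1** (Smoothness in $z$). $\sum_{i\ge1}i^{2\beta}\|f_i\|_P^2\le1$.

**Assumption 2** (Smoothness in $x$). Each $f_i$ is in $\mathcal D$, and $\sum_{i\ge1}\mathcal E(f_i)\le1$.

Let $\mathcal F(P)$ be the set of conditional densities satisfying both. The benchmark is
$$R_n(P)=\inf_{\hat f}\sup_{f\in\mathcal F(P)}\mathbb E\,L(\hat f,f),$$
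where the estimator may depend on $P$.

**Theorem 1.** *Let $P$ have a continuous density, and let $I_n$ be the largest integer $I\geq 1$ with $I^{2\beta+1}D(I^{2\beta})\le1$. Then*
$$c_\beta I_n^{-2\beta}\le R_n(P)\le71\,I_n^{-2\beta},$$
*where $c_\beta>0$ depends only on $\beta$.*

We now suppose that $P$ is known only to lie in a Hölder ball.

**Assumption 3** (Smoothness of the covariate density). $\|p\|_{C^\alpha}\le\Lambda$, where $0<\alpha<2$.

For $\alpha\le1$, the norm is $\sup p$ plus the $\alpha$-Hölder constant of $p$. For $\alpha>1$, it is $\sup p+\sup|\nabla p|$ plus the $(\alpha-1)$-Hölder constant of $\nabla p$. No lower bound on $p$ is imposed. Write $\mathcal P_\alpha$ for this class. The price of not knowing $P$ is
$$\Pi_{n,m}=\inf_{\hat f}\ \sup_{P\in\mathcal P_\alpha}\ \sup_{f\in\mathcal F(P)}\frac{\mathbb E\,L(\hat f,f)}{R_n(P)},$$
where $\hat f$ sees only the $n$ pairs and the $m$ unlabeled points. Define
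$$\alpha^*=1+\frac1{4\beta+1},\qquad \tau=\frac{2\alpha+(d-1)(2-\alpha)}{2\beta d(\alpha+d-1)+(2\beta+1)(3\alpha+2d-2)},$$
and, for $\alpha>1$,
$$\theta=\frac{(\alpha+d)\,\tau}{2(\alpha-1)}.$$

**Theorem 2.** *Let $d\ge2$, and let $\Lambda$ exceed a constant depending only on $\alpha$. The following hold for all large $n$, with constants $c,C>0$ that do not depend on $n$ or $m$.*

*(a) If $\alpha>\alpha^*$, then $\Pi_{n,0}\le C$.*

*(b) If $1<\alpha\le\alpha^*$, then $\Pi_{n,m}\le C$ whenever $m\ge n^\theta(\log n)^C$. If $1<\alpha<\alpha^*$, then $\theta>1$, and for each fixed $A<\theta$ we have $\Pi_{n,m}\ge n^c$ whenever $m\le n^A$.*

*(c) If $\alpha=1$, then $\Pi_{n,m}\le C$ whenever $m\ge\exp(n^{1/3})$. For each fixed $A<\infty$, we have $\Pi_{n,m}\ge n^c$ whenever $m\le n^A$.*

*(d) If $\alpha<1$, then $\Pi_{n,m}\ge n^c$ for every finite $m$.*

*Algorithm 1 attains all the upper bounds.*

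Part (a) places no condition on the number, shape or separation of the clusters. Part (d) shows that for rough densities the limit of infinite unlabeled data is not approached uniformly. At $\alpha=\alpha^*$ we have $\theta=1$, and we do not know whether the logarithmic factor is needed there.

The value of $\alpha^*$ has an informal explanation. Assumption 1 allows $f(\cdot|x)$ to have a peak of height $t^{-1/(2\beta+1)}$ on the region where $p\approx t$. Switching this peak off across a level set of $p$ costs energy of order $t^{-1/(2\beta+1)}|\nabla p|^2$, and $|\nabla p|^2$ can be as large as $t^{2-2/\alpha}$. This cost stays bounded as $t\to0$ exactly when $\alpha\ge\alpha^*$. Below the threshold, regions too sparse to be observed can impose real constraints on $f$.

## 4 Examples

**Regular designs.** If $p$ is bounded above and below, then $D(\lambda)\asymp\min(1,\lambda^{d/2}/n)$ for $\lambda\geq1$. The upper bound follows by counting eigenvalues below $\lambda$, and the lower bound by using trigonometric features. Theorem 1 then gives $R_n(P)\asymp n^{-2\beta/(2\beta+1+\beta d)}$, the semi-supervised rate of Izbicki and Lee.

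**The isotropic case.** For $\beta=1$, the exponent $\theta$ takes the following rounded values.

| | $\alpha=1.05$ | $\alpha=1.10$ | $\alpha=1.15$ | $\alpha=1.20$ |
|---|---|---|---|---|
| $d=2$ | 3.93 | 1.98 | 1.33 | 1 |
| $d=5$ | 4.25 | 2.08 | 1.36 | 1 |

**The hard distributions.** The lower bounds use pairs of interlocking trees of thin filaments, with many small islands between them. Each island is joined to one tree by a large number of much fainter filaments. Knowing $P$ reveals which tree, and hence the conditional density on the island. The sample does not reveal it.

## 5 Conclusions

Under density-weighted smoothness on the torus, the need for unlabeled data is decided by whether the Hölder order of $p$ lies above or below $1+1/(4\beta+1)$. Between $1$ and that value, we have found the exact polynomial order of the required sample size.

The criterion is a worst-case ratio of risks over a fixed class, and the hard distributions within that class depend on the sample sizes. Algorithm 1 uses $\alpha$, $\beta$ and $\Lambda$, and it differs from the Gram-matrix estimator of Izbicki and Lee. Adaptation, efficient computation and unknown manifolds are left for future work.

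## Appendix

The constants $c,C>0$ may change from line to line. We use the standard facts that Lipschitz maps act on Sobolev functions and that a Sobolev function has zero gradient almost everywhere on its zero set.

### A.1 Proof of Lemma 1, and a Risk Bound

Put
$$\Phi(U,\Psi)=\int\big[U+(1-U)|\Psi|^2\big]dP-\mathcal E(\Psi)/\lambda .$$
This is affine and weak-* continuous in $U$, on the weak-* compact convex set $\{0\le U\le1\}$.

By taking adjoints, $\Psi$ is a feature map if and only if $\sum_j\langle g,\Psi_j\rangle_P^2\le\|g\|_P^2/n$ for all $g$. Hence, for feature maps $\Psi,\Psi'$ and $a\in[0,1]$, the concatenation $(\sqrt a\,\Psi,\sqrt{1-a}\,\Psi')$ is a feature map. Its value is $a\Phi(U,\Psi)+(1-a)\Phi(U,\Psi')$. The minimax theorem of Fan (1953) therefore gives
$$\min_U\sup_\Psi\Phi=\sup_\Psi\min_U\Phi=D(\lambda).$$

Take a minimizing $U$. The choice $\Psi=0$ gives $\int U\,dP\le D(\lambda)$. If $\psi_1,\dots,\psi_J$ are orthonormal in $V$, the choice $\Psi=(\psi_j/\sqrt n)_j$ gives $J/(2n)\le D(\lambda)$. Finally, the spectral theorem gives $\operatorname{dist}_P^2(g,V)\le2\mathcal E(g)/\lambda+2\int Ug^2dP$. ∎

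We use Theorem 1 of Mourtada, Vaškevičius and Zhivotovskiy (2021). It states that if $\mathbb E[Y^2|X]\le B^2$, then least squares on $J$ features from $n'$ observations, truncated at $\pm B$, has expected squared prediction error at most $8B^2J/(n'+1)$ above that of the best linear predictor. No condition on the features is needed.

Apply this with $Y=\phi_i(Z)$. For $i>I'$, use $\operatorname{dist}_P(f_i,V)\le\|f_i\|_P$ and Assumption 1. The estimator (2) then satisfies, for all $1\le I'\le I$,
$$\mathbb E\,L(\hat f,f)\le\sum_{i=1}^{I'}\operatorname{dist}_P^2(f_i,V)+I'^{-2\beta}+\frac{32\,I\dim V}{n}.\tag{3}$$

### A.2 Proof of Theorem 1

For the upper bound, apply Lemma 1 and (3) with $I=I'=I_n$ and $\lambda=I^{2\beta}$. The risk is at most $3/\lambda+68ID(\lambda)\le71/\lambda$.

For the lower bound, let $I=I_n+1$, so that $D(I^{2\beta})>I^{-2\beta-1}$. Replacing $\Psi$ by $\Psi/\max(1,|\Psi|)$ preserves the feature condition and does not increase the energy. After scaling down, we obtain for any $\delta\in(0,1)$ a feature map with
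$$|\Psi|\le1,\qquad\int|\Psi|^2dP=\delta I^{-2\beta-1},\qquad\mathcal E(\Psi)\le\delta/I .$$
Put $\varepsilon^2=\delta I^{-2\beta}$. Constants in this proof depend only on $\beta$.

**The prior.** Fix smooth functions $v,\tilde v$, compactly supported in $(0,1)$, such that $v\ge0$, $\int v=1$, $\int\tilde v=0$, $0<\|\tilde v\|_\infty\le1$, and $v\ge1$ on the support of $\tilde v$. For $1\le i\le I$, put $v_i(z)=Iv(Iz-i+1)$, and define $\tilde v_i$ likewise.

Write $\|g\|_\beta^2=\sum_{l\ge1}l^{2\beta}\langle g,\phi_l\rangle^2$. Any $g=\sum_i(b_iv_i+a_i\tilde v_i)$ satisfies
$$\|g\|_2^2\le CI\sum_i(a_i^2+b_i^2),\qquad\|g\|_\beta^2\le CI^{2\beta+1}\sum_i(a_i^2+b_i^2).\tag{4}$$
This follows by differentiation for integer $\beta$, and then in general by Hölder's inequality.

Let $\sigma=|\Psi|$, $\bar\sigma=\max(\sigma,I^{-1/2})$ and $\zeta_i=\min\{1,(2-i\sigma^2)_+\}$. At each $x$, at most $2/\bar\sigma^2$ of $\zeta_1,\dots,\zeta_I$ are nonzero, and at least $1/(2\bar\sigma^2)$ of them equal one. With independent standard Gaussian vectors $\xi_i$, define
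$$b_i=\tfrac14\sigma^2\zeta_i,\qquad a_i=\tfrac18\bar\sigma^2\zeta_i\sin\big(\langle\xi_i,\Psi\rangle/\bar\sigma\big),$$
$$f^0=1+\sum_ib_i(v_i-1),\qquad f^\xi=f^0+\sum_ia_i\tilde v_i .$$
Since $\sum b_i\le1/2$, we have $f^0\ge1/2$. On the support of $\tilde v_i$ we also have $f^0\ge I\bar\sigma^2\zeta_i/4$. Thus $f^\xi\ge f^0/2$, and $f^\xi$ is a conditional density.

**The Bayes risk.** Since $\|\tilde v_i\|_2^2\le I$, the Fisher information of the sample about $\xi_i$ is at most
$$n\int_{\{\zeta_i>0\}}\frac{\bar\sigma^2\zeta_i^2}{64}\cdot\frac{8}{\bar\sigma^2\zeta_i}\,\Psi\Psi^{T}dP\preceq\mathrm{Id}.$$
Fix $x$ with $\sigma(x)>0$, and $i$ with $\zeta_i(x)=1$. Condition on all of $\xi$ except the standard normal coordinate $Y=\langle\xi_i,\Psi(x)\rangle/\sigma(x)$. The prior information about $Y$ is one, and the sample information is at most one. The van Trees inequality (Gill and Levit, 1995) gives, for any estimator $\hat a_i(x)$,
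$$\mathbb E(\hat a_i-a_i)^2\ge\tfrac12(\mathbb E\,\partial_Ya_i)^2=\tfrac1{128}\bar\sigma^2\sigma^2e^{-\sigma^2/\bar\sigma^2}\ge c\,\bar\sigma^2\sigma^2 .$$
Take $\hat a_i=\langle\hat f-f^0,\tilde v_i\rangle/\|\tilde v_i\|_2^2$. Summing over $i$, using Bessel's inequality and integrating over $x$, we get $\mathbb E\,L(\hat f,f^\xi)\ge c_1\varepsilon^2$ for every $\hat f$.

**The constraints.** We have $\sum b_i^2\le\sigma^2$ and $|a_i|\le\bar\sigma\zeta_i|\langle\xi_i,\Psi\rangle|$. By (4) and Minkowski's inequality,
$$\mathbb E\int\|f^\xi(\cdot|x)\|_\beta^2dP\le C\delta,\qquad\mathbb E\,L(f^\xi,f^0)^2\le C\varepsilon^4 .$$
Where $\nabla\zeta_i\ne0$ we have $1\le i\sigma^2\le2$, so $\bar\sigma=\sigma$ and $|\nabla\zeta_i|\le4|\nabla\Psi|/\bar\sigma$. It follows that
$$|\nabla a_i|+|\nabla b_i|\le C\big(\bar\sigma|\nabla\Psi|+\bar\sigma|\nabla\langle\xi_i,\Psi\rangle|+|\langle\xi_i,\Psi\rangle||\nabla\Psi|\big)\mathbf 1\{\zeta_i>0\}.$$
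The expected squares sum to at most $C|\nabla\Psi|^2$. By (4), the sum in Assumption 2 has expectation at most $CI\mathcal E(\Psi)\le C\delta$.

Let $B$ be the ball of radius $\delta^{-1/4}\varepsilon$ about $f^0$ in $L^2(dz\,dP)$. By Markov's inequality, $f^\xi\in\mathcal F(P)\cap B$ with probability at least $1-C\delta$. Apply the Bayes bound to the projection of $\hat f$ onto $B$, and use Cauchy–Schwarz on the exceptional event. This gives
$$c_1\varepsilon^2\le\sup_{f\in\mathcal F(P)}\mathbb E\,L(\hat f,f)+C\sqrt\delta\,\varepsilon^2 .$$
A small fixed $\delta$, together with $I\le2I_n$, completes the proof. ∎

### A.3 Proof of the Upper Bounds in Theorem 2

**Scales.** For $0<y<1/(2\beta+1)$, put
$$h=n^y,\qquad r=(h^{2\beta+1}/n)^{1/d},\qquad u=(nr)^{-1/(\alpha+d-1)}.\tag{5}$$
Let $\tau_0=\alpha/\{(2\beta+1)(\alpha+d)\}$. Both $\tau$ and $\tau_0$ lie in $(0,1/(2\beta+1))$. Comparing powers of $n$ gives
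$$u\le r\iff y\ge\tau_0,\qquad u^\alpha/r^2\le h^{2\beta}\iff y\ge\tau,\tag{6}$$
with equality corresponding to equality.

At $y=\tau_0$ we have $u=r=n^{-1/(\alpha+d)}$ and $u^\alpha r^{-2}h^{-2\beta}=r^{2(\alpha/\alpha^*-1)}$. Therefore
$$\tau-\tau_0\quad\text{and}\quad\frac{\alpha}{2\beta+1}-(2\alpha-2)\quad\text{both have the sign of }\alpha^*-\alpha.\tag{7}$$
In particular, $\theta>1$ when $1<\alpha<\alpha^*$.

For the rest of this subsection, $\alpha\ge1$. We need the Glaeser-type inequality
$$|\nabla p|\le Cp^{1-1/\alpha},\tag{8}$$
which implies that $p^{1/\alpha}$ is Lipschitz. It is immediate for $\alpha=1$. For $\alpha>1$, use $0\le p(x)+\nabla p(x)\cdot e+\Lambda|e|^\alpha$, with $e$ of length $p(x)^{1/\alpha}$ pointing against the gradient.

**Reduction to an approximation problem.** By (8), if $C_0$ is large, then $p$ varies by a factor of at most $1.1$ on each histogram cell that meets $\{p\ge t/8\}$. Also $Ntw^d\ge cC_0\log N$. Chernoff's bound and a union bound show that, with probability at least $1-1/N$, we have $p/2\le\hat p\le2p$ on all those cells and $\hat p<t/2$ on all the others.

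On this event $\{p\ge t\}\subset\Omega$, and on $\Omega$ we have
$$P\le\hat P\le4P,\qquad4\mathcal E\le\hat{\mathcal E}\le64\mathcal E .$$
Extending feature maps by zero gives $\hat D\le4D$, so $\hat I\ge I_n$.

From now on, let $I=I_n$, $\lambda=I^{2\beta}$ and $\mathbf f=(f_1,\dots,f_I)$. Note that $I^{2\beta+1}\le n$. We will construct $\mathbf g=(g_1,\dots,g_I)$ with
$$|g_i|\le\sqrt2,\qquad\mathbf g=0\text{ on }\{p\le t\},\qquad\mathcal E(\mathbf g)\le C,\qquad\|\mathbf f-\mathbf g\|_P^2\le C/\lambda.\tag{9}$$
On the event above, each $g_i$ then lies in $H_0^1(\Omega)$, and Lemma 1 gives
$$\sum_{i\le I}\operatorname{dist}_P^2(f_i,\hat V)\le2\|\mathbf f-\mathbf g\|_P^2+4\hat{\mathcal E}(\mathbf g)/\hat\lambda+8I\hat D(\hat\lambda)\le C/\lambda .$$
We always have $\hat I\dim\hat V/n\le8/\hat\lambda$. So (3) bounds the conditional risk by $C/\lambda$ on the event, and by $C$ off it. Since $1/N\le C/\lambda$, Theorem 1 shows that the risk is at most $CR_n(P)$. It remains to prove (9).

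**The case $\alpha=1$.** Take $\mathbf g=\chi\mathbf f$, where $\chi=\min\{1,n^{-1/4}(\log(p/t))_+\}$. Then $\mathcal E(\chi)\le Cn^{-1/2}\le C/I$. If $m\ge\exp(n^{1/3})$, then also $P(\chi<1)\le t\exp(n^{1/4})\le C/n$. Since $|\mathbf f|^2\le2I$, (9) follows.

**The case $\alpha>1$.** Use (5) with $y=\max(\tau,\tau_0)$, and round $r$ and $u$ down to powers of two. Put $\varpi=w^{2\alpha-2}\log^2n$. Under the hypotheses of (a) or (b),
$$u\le r,\qquad u^{\alpha+d-1}r\asymp1/n,\qquad u^\alpha/r^2\le Ch^{2\beta},\qquad nr^d\le h^{2\beta+1},\qquad h\varpi\le C.\tag{10}$$
For the last inequality, recall that $w^{\alpha+d}\le\log N/N$. In case (a), (7) gives $y=\tau_0<(2\alpha-2)/(\alpha+d)$, and $N\ge n/3$. In case (b), $y=\tau=\theta(2\alpha-2)/(\alpha+d)$.

We use the following consequence of (1). Suppose that $\Psi_j\in\mathcal D$ satisfy $|\Psi_j|\le1$ and $\|\Psi_j\|_P^2\le C/n$, and that their supports have bounded overlap. Then $c\Psi$ is a feature map with $|c\Psi|\le1$, so
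$$\sum_j\|\Psi_j\|_P^2\le CD(\lambda)+\sum_j\mathcal E(\Psi_j)/\lambda.\tag{11}$$

**Lemma 2.** *Let $G\in\mathcal D$ take values in $[0,1]$. Put $\mu=P(G>0)$ and*
$$B=\mathcal E(G)+\min(\varpi,\ h^{2\beta}\mu).$$
*There is a Lipschitz function $\chi$, with values in $[0,1]$ and vanishing on $\{p\le t\}$, such that*
$$\mathcal E(\chi G)\le CB,\qquad\|(1-\chi)G\|_P^2\le CD(\lambda)+CB/\lambda .$$

*Proof. Step 1: cutting along a level set.* Let $\chi_1=\min\{1,(p/t-1)_+\}$. Let $G'\in\mathcal D$ take values in $[0,1]$, and let $\nu$ be the Lebesgue measure of $\{G'>0\}$. By (8), $|\nabla\chi_1|^2p^2\le C\varpi$. Hence
$$\mathcal E(\chi_1G')\le C(\mathcal E(G')+\nu\varpi).\tag{12}$$

Take a grid of side $w'\asymp w/\log n$. For each of its cubes $Q$ that meets $\{p\le2t\}$, choose a $(1/w')$-Lipschitz function $\psi_Q$ with values in $[0,1]$, equal to one on $Q$ and zero outside the concentric cube $3Q$. On $3Q$ we have $p\le Ct$. Therefore $P(3Q)\le C/n$ and $|\nabla\psi_Q|^2p^2\le C\varpi$. Applying (11) to the functions $\psi_QG'$ gives
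$$\|(1-\chi_1)G'\|_P^2\le CD(\lambda)+C(\mathcal E(G')+\nu\varpi)/\lambda.\tag{13}$$
With $G'=G$ and $\nu\le1$, this proves the lemma when $\varpi\le h^{2\beta}\mu$.

*Step 2: first removing pieces of small probability.* Now suppose that $B=\mathcal E(G)+h^{2\beta}\mu$. Use the nested dyadic grids of sides $u$ and $r$. Put $T=C_1u^\alpha$, and call a $u$-cube *dense* if it meets $\{p>T\}$. For large $C_1$, (8) shows that $p$ varies by a factor of at most two on each dense cube.

Call a dense cube *blocking* if $G>0$ on more than half of its volume. It then contributes at least $Tu^d/4$ to $P(G>0)$. On a dense cube that is not blocking, Poincaré's inequality gives $\int G^2p^2\le Cu^2\int|\nabla G|^2p^2$. On a cube that is not dense, $p\le T$. So the union $\mathcal N$ of all non-blocking $u$-cubes satisfies
$$r^{-2}\int_{\mathcal N}G^2p^2\le T\mu/r^2+C(u/r)^2\mathcal E(G)\le CB.\tag{14}$$

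Call an $r$-cube $Q$ *light* if $P(3Q\cap\{G>0\})\le Tu^{d-1}r/8$. This threshold is of order $1/n$, so at most $Cn\mu$ cubes are not light.

If $Q$ is light, then $3Q$ contains at most $r/(2u)$ blocking cubes. The set $3Q\setminus Q$ consists of $r/u$ concentric shells of $u$-cubes, so at least half of the shells contain no blocking cube. Let $\psi_Q$ decrease from one on $Q$ to zero outside $3Q$, linearly across those shells only. Then $|\nabla\psi_Q|\le2/r$, and $\nabla\psi_Q=0$ almost everywhere off $\mathcal N$.

Put $\chi_2=1-\max_{Q\text{ light}}\psi_Q$, with an empty maximum equal to zero, and $G'=\chi_2G$. By (14), and by (11) applied to the functions $\psi_QG$,
$$\mathcal E(G')\le CB,\qquad\|G-G'\|_P^2\le CD(\lambda)+CB/\lambda .$$
The function $G'$ vanishes on light cubes. Hence $\nu\varpi\le Cn\mu r^d\varpi\le Ch^{2\beta}\mu$ by (10). Now (12) and (13) prove the lemma with $\chi=\chi_1\chi_2$. ∎

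We apply the lemma to the layers of $F=|\mathbf f|$. For every integer $k\ge0$,
$$F(x)^2\le2k+(k+1)^{-2\beta}\|f(\cdot|x)\|_\beta^2 .$$
Taking $k=\lfloor F^2/4\rfloor$, as in the proof of Nash's inequality, and using Assumption 1, we obtain
$$\int F^{4\beta+2}dP\le C.\tag{15}$$

Let $h_j=4^jh$ for $j\geq0$. Let $(\vartheta_j)_{j\ge0}$ be the piecewise linear partition of unity on $[0,\infty)$ with knots $\sqrt{h_j}$, where $\vartheta_0=1$ on $[0,\sqrt h]$. Put $G_j=\vartheta_j(F)$. At each point, at most two of these are nonzero. On $\{G_j>0\}$ we have $F^2\le4h_j$, and also $F^2\ge h_j/4$ if $j\ge1$. Since $F^2\le2I$, only $j=0$ and those $j$ with $h_j\le8I$ occur.

From $\mathcal E(F)\le1$ and (15),
$$\sum_jh_j\mathcal E(G_j)\le C,\qquad\sum_{j\ge1}h_j^{2\beta+1}P(G_j>0)\le C .$$
Let $\chi_j$ and $B_j$ be given by Lemma 2 for $G_j$. Use the first term of the minimum for $j=0$ and the second for $j\ge1$. Then $\sum_jh_jB_j\le C+h\varpi\le C$.

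Finally, set $\mathbf g=\mathbf f\sum_j\chi_jG_j$. Then $|g_i|\le|f_i|$, $\mathbf g$ vanishes on $\{p\le t\}$, and
$$\mathcal E(\mathbf g)\le2\mathcal E(\mathbf f)+C\sum_jh_j\mathcal E(\chi_jG_j)\le C,$$
$$\|\mathbf f-\mathbf g\|_P^2\le C\sum_j\min(h_j,I)\big(D(\lambda)+B_j/\lambda\big)\le CID(\lambda)+C/\lambda\le C/\lambda .$$
This proves (9). ∎

### A.4 Proof of the Lower Bounds in Theorem 2

Let $\alpha<\alpha^*$. We may assume $A\ge1$, and we put $A=1$ in case (d).

**Step 1: scales.** Choose $y\in(\tau_0,\tau)$ and $y'$ such that
$$y'>(2\beta+1)y/\alpha,\qquad(2\alpha-2)y'<y,\qquad(\alpha+d)y'>A .$$
If $\alpha\le1$, any large $y'$ works. If $\alpha>1$, then (7) and $A<\theta$ allow us to take $y$ close to $\tau$ and $y'$ just below $y/(2\alpha-2)$.

With $h,r,u$ as in (5), we use three lengths:
$$\rho=rn^{\epsilon},\qquad s\asymp h^{-(2\beta+1)/\alpha},\qquad w\asymp n^{-y'} .$$
Here $w$ no longer refers to the histogram. In case (d), take instead $w\asymp\min\{n^{-y'},(n+m)^{-1/d}\}$. Put $u_0=(s^\alpha\rho^{d-1})^{1/(\alpha+d-1)}$, so that $u_0\ge cu$.

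By (6) and the choice of $y'$, for small fixed $\epsilon>0$ there is $\epsilon_0>0$ such that each of
$$\rho,\quad\frac s\rho,\quad\frac ws,\quad ns^{\alpha+d},\quad\frac{h^{2\beta}\rho^2}{u_0^\alpha},\quad h^{2\beta+1}\Big(w^\alpha+\frac1{n\rho^d}\Big),\quad\frac{1+w^{2-2\alpha}}h\tag{16}$$
is $O(n^{-\epsilon_0})$, and $(n+m)w^{\alpha+d}=O(w^{\epsilon_0})$.

Fix an integer $q>\max(2,d/\epsilon_0)$. For an integer $k\ge q$, put $M=4k+4$ and $b=k^d$, and define $\eta>0$ by $b=M^{d-\eta}$. Since $\eta\to0$ as $k\to\infty$, we can fix $k$ so that $\eta y'<\epsilon_0/8$, $\eta<2-\alpha$, and, if $\alpha<1$, $\eta<2-2\alpha$. Constants may now depend on $q$ and $k$, but not on $n$ or $m$.

**Step 2: the network.** A *cell* is a closed axis-parallel cube. Its *ports* are the centers of its left and right faces, which are orthogonal to the $x_1$ axis. Its *axis* is the segment joining its ports.

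A *pattern* places disjoint subcells of relative side $1/M$ in the interior of a cell, together with disjoint *wires*. A wire is a connected finite union of closed segments in the cell that meets the subcells and the cell's boundary only at ports. We use three kinds of pattern.

- *Parallel.* There are $b$ subcells and two wires. The minus wire joins all left ports, including that of the cell. The plus wire joins all right ports.
- *Series.* There are $2$ or $q$ subcells, centered on the axis. The wires are the remaining segments of the axis.
- *Switch.* There are no subcells and one wire. It is the whole axis if the switch is *closed*, and the middle third of the axis if it is *open*.

To realize the parallel pattern, identify the cell with $[0,M]^d$ and use the subcells $4j+[0,1]^d$ for $j\in\{1,\dots,k\}^d$. From each port, move one unit along the $x_1$ axis, away from the subcell or into the cell. Then move along the $x_2$ axis, to $\{x_2=1\}$ for left ports and to $\{x_2=M-1\}$ for right ports. Join the endpoints within each of these two hyperplanes. This uses $d\ge2$.

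Place $\asymp\rho^{-d}$ *root cells* of side $\rho$ in the slab $\{0.6\le x_1\le0.9\}$, at mutual distances at least $\rho$. Fill them recursively, so that cells of depth $j$ have side $r_j=\rho M^{-j}$. Choose depths $K_1<K_2$ such that $s=r_{K_1}$ and $w=r_{K_2}$ have the orders prescribed in Step 1.

- A cell of depth $K_1$ is a *site*. It carries two subcells in series, called its *halves*. Its middle wire is its *island*.
- A cell of depth $K_2$ is a *fuse*. It carries $q$ switches in series, and it *conducts* if all of them are closed.
- Every other cell of depth less than $K_2$ carries the parallel pattern.

Each root cell contains $\asymp b^j$ wires of depth $j$. Set aside the switches and the wires between consecutive switches. The remaining *tree wires* form a minus tree and a plus tree, which start from the two wires of depth zero, and one tree for each island. A conducting fuse in the left half of a site joins its island tree to the minus tree. One in the right half joins it to the plus tree.

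Give each site $S$ an independent uniform sign $\omega_S$, where minus designates the left half and plus the right half. In the designated half, choose the switches of each fuse uniformly among the settings with an even number open. In the other half, use the settings with an odd number open. Do this independently across fuses.

An odd fuse never conducts, so the minus and plus trees are never connected. An even fuse conducts with probability $2^{1-q}$. Call a configuration *typical* if at least a fraction $2^{-q}$ of the fuses conduct in every even half. Each half contains at least $n^c$ fuses, and there are at most $s^{-d}$ sites. By Hoeffding's inequality, the configuration is typical with probability $1-o(1)$.

**Step 3: the covariate density.** There is a constant $\delta>0$ such that disjoint wires of depths $j\le j'$ are at distance at least $3\delta r_j$. To see this, consider three cases.

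- If their cells are not nested, they lie in different root cells or in different subcells of a common ancestor.
- If their cells are nested and $j'\le j+1$, only finitely many arrangements occur, up to scaling.
- If their cells are nested and $j'\ge j+2$, the deeper wire lies in a cell of depth $j+2$ that is disjoint from the other wire. Again only finitely many arrangements occur.

Give wires of depth $j$ the thickness
$$u_j=\min\{r_j,\ (s^\alpha r_j^{d-1})^{1/(\alpha+d-1)}\},$$
so that $1\le u_j/u_{j+1}\le M$. On each such wire $W$, choose a maximal $(\delta u_j/4)$-separated set of centers. It has $\asymp r_j/u_j$ elements. At each center $o$, place the bump
$$\varphi_o(x)=\big(1-|x-o|^2/(\delta u_j)^2\big)_+^2 .$$
Let $p_W$ be the multiple of $\sum_o\varphi_o$ with integral $a_j=u_j^{\alpha+d-1}r_j$. The multiplier is of order $u_j^\alpha$. Define
$$p(x)=c_2\sum_Wp_W(x)+c_3(\sin2\pi x_1)_+^\alpha .$$

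The scaled bumps have bounded $C^\alpha$ norms and bounded overlap. For a small constant $c_2$, the first term therefore has norm at most $1/2$. The normalizing factor $c_3$ does not depend on the configuration, and it lies between two positive constants depending only on $\alpha$. Thus $P\in\mathcal P_\alpha$ once $\Lambda$ exceeds a constant depending only on $\alpha$.

The supports of $p_W$ and $p_{W'}$ meet only if $W$ and $W'$ do. So, outside $\{0<x_1<1/2\}$, the components of $\{p>0\}$ correspond to those of the network. The wires of depth $j$ have total probability of order
$$\mu_j=\rho^{-d}b^ja_j=(r_j/\rho)^\eta\min(s,r_j)^\alpha,\qquad\text{and}\qquad\sum_j\mu_j\le Cs^\alpha.\tag{17}$$

**Step 4: the risk when $P$ is known.** We claim that every typical configuration satisfies
$$R_n(P)\le Cn^{-\epsilon_0/2}h^{-2\beta}.\tag{18}$$

We use a standard weighted Poincaré inequality (cf. Boas and Straube, 1988). On the unit ball with $\ell=1-|x|$, or on the unit cube with $\ell=x_1$, and for $a\ge0$,
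$$\inf_{\bar g\in\mathbb R}\int(g-\bar g)^2\ell^a\le C\int|\nabla g|^2\ell^{a+2}.\tag{19}$$
To prove it, apply the ordinary Poincaré inequality on $\{\ell>1/4\}$. Then multiply $g-\bar g$ by a cutoff equal to one on $\{\ell\le1/4\}$ and zero on $\{\ell\ge1/2\}$. Apply Hardy's inequality $\int H^2\ell^a\,d\ell\le4(a+1)^{-2}\int H'^2\ell^{a+2}d\ell$ to the product $H$, along rays or lines.

Fix a bounded $g\in\mathcal D$. Partition the slab $\{0<x_1<1/2\}$ into grid cubes of side $\asymp\rho$. On each cube,
$$\inf_{\bar g}\int(g-\bar g)^2p\le C\rho^{2-\alpha}\int|\nabla g|^2p^2 .\tag{20}$$
For cubes at the boundary of the slab, this follows from (19) with $a=\alpha<2$. On the other cubes, $p\ge c\rho^\alpha$ and $p$ varies by a bounded factor, so the ordinary inequality applies.

For a wire $W$ of depth $j$, put $e_W=\int|\nabla g|^2p_W^2$ and $\pi_j=r_j^2/u_j^\alpha$. Then $\sum_We_W\le C\mathcal E(g)$, $\pi_j\le\pi_0$ and $\rho^{2-\alpha}\le\pi_0$.

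Let $g_o$ be the $\varphi_o$-weighted mean of $g$. By (19) with $a=2$,
$$\int(g-g_o)^2\varphi_o\le Cu_j^2\int|\nabla g|^2\varphi_o^2 .$$
For centers $o,o'$ within distance $\delta u_j/2$, comparing on the overlap of the bumps gives
$$(g_o-g_{o'})^2\le Cu_j^{2-d}\int|\nabla g|^2(\varphi_o^2+\varphi_{o'}^2).$$
The same holds for the centers of two touching wires that are nearest to their common port. Any two centers of $W$ are joined by a chain of at most $Cr_j/u_j$ distinct centers, with steps at most $\delta u_j/2$. Let $g_W$ be any one of the means $g_o$ on $W$. Cauchy–Schwarz along these chains gives, for touching wires $W$ and $W'$,
$$\int(g-g_W)^2p_W\le C\pi_je_W,\qquad(g_W-g_{W'})^2\le C\frac{\pi_j}{a_j}(e_W+e_{W'}).\tag{21}$$

We now use a random path argument, in the manner of Diaconis and Stroock (1991). Work in one root cell, and let $E$ be the sum of $e_W$ over its wires. Each tree wire $W$ is connected to exactly one wire of depth zero. Let $g^*_W$ be the value $g_{W'}$ of that wire $W'$.

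Choose $W$ uniformly among the tree wires of depth $l$, and follow a path from $W$ to depth zero. In the minus or plus tree, simply ascend. In an island tree, ascend to the island, descend to a uniformly chosen conducting fuse of that site, cross it, and ascend.

For each $j$, this path uses a bounded number of touching pairs of depths $(j-1,j)$. It uses any given such pair with probability at most $Cb^{-j}$. On the initial ascent, and whenever $j\le K_1$, this holds because $W$ must lie in a specified cell of depth $j$. Otherwise $W$ must lie in a specified site, which has probability at most $Cb^{-K_1}$. By typicality, the chosen fuse then leads through the given pair with probability at most $Cb^{K_1-j}$.

Minkowski's inequality and (21) now give
$$a_l\sum_{\text{tree wires of depth }l}(g_W-g_W^*)^2\le CE\,\mu_l\Big(\sum_{j=1}^{K_2+1}\sqrt{\pi_j/\mu_j}\Big)^2 .\tag{22}$$
For $j\le K_1$, we have $s^\alpha\pi_j/\mu_j\le\pi_0(r_j/\rho)^{2-\alpha-\eta}$. For $j\ge K_1$, we have $s^\alpha\pi_j/\mu_j=s^\alpha\rho^\eta r_j^{2-2\alpha-\eta}$, which is geometric in $j$ with ratio different from one. By (17), the sum of (22) over $l$ is therefore at most $CE\bar\pi$, where
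$$\bar\pi=\pi_0+s^\alpha w^{2-2\alpha-\eta}.$$

Let $V$ be spanned by the indicators of the cubes in (20) and of the components of $\{p>0\}$ that contain wires of depth zero. Then $\dim V\le C\rho^{-d}$. The wires that are not tree wires have total probability at most $Cw^\alpha$. Combining (20)–(22),
$$\operatorname{dist}_P^2(g,V)\le C\bar\pi\,\mathcal E(g)+Cw^\alpha\|g\|_\infty^2 .$$
By (3), for every $I$,
$$R_n(P)\le C\bar\pi+I^{-2\beta}+CI\big(w^\alpha+\rho^{-d}/n\big).$$
By (16) and the choice of $\eta$, we have $\bar\pi\le Cn^{-\epsilon_0/2}h^{-2\beta}$. In case (d), this uses $w^{2-2\alpha-\eta}\le1$, so it holds however small $w$ is. Taking $I=\lceil hn^{\epsilon_0/2}\rceil$ proves (18).

**Step 5: the risk when $P$ is unknown.** With $v$ as in A.2, let $f^-(z)=1$ and $f^+(z)=c_4h\,v(c_4hz)$. Put $f(\cdot|x)=f^+$ on the components that contain plus trees, and $f(\cdot|x)=f^-$ elsewhere.

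This $f$ has zero energy. The network has probability at most $Ch^{-2\beta-1}$ by (17), and $\|f^+\|_\beta^2\le C(c_4h)^{2\beta+1}$. So $f\in\mathcal F(P)$ for a small constant $c_4$. Also $\|f^+-f^-\|_2^2\asymp h$.

Generate each covariate by first drawing a term of the mixture $p$ and then a point from that term. Each switch counts as one term, so the mixture weights do not depend on the configuration.

For a site $S$, let $\mathcal A_S$ be the event that no labeled pair comes from a wire of $S$ or its descendants, and that the switches of each fuse of $S$ produce fewer than $q$ observations in total. This event is independent of the configuration, and
$$\Pr(\mathcal A_S^c)\le Cns^{\alpha+d}+w^{-d}\big(C(n+m)w^{\alpha+d}\big)^q=o(1).$$

Responses from wires outside $S$ do not depend on the switches in $S$. On $\mathcal A_S$, the data therefore depend on the configuration in $S$ only through at most $q-1$ switches of each fuse. Under either parity, any $q-1$ switches are independent fair bits. Hence, given $\mathcal A_S$, the data are independent of $\omega_S$.

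Let $W_S$ be the island of $S$. For any estimator $\hat f$, put
$$L_S=c_2\int\|\hat f(\cdot|x)-f^{\omega_S}\|_2^2\,p_{W_S}(x)\,dx,\qquad\Delta=c_2a_{K_1}\|f^+-f^-\|_2^2 .$$
By independence and the triangle inequality, $\Pr(L_S\ge\Delta/4\mid\mathcal A_S)\ge1/2$. So for large $n$, with probability at least $1/4$, the configuration is typical and $L_S\ge\Delta/4$.

In a typical configuration, $f=f^{\omega_S}$ on each island, so $L(\hat f,f)\ge\sum_SL_S$. Averaging shows that some typical configuration has
$$\mathbb E\,L(\hat f,f)\ge c\mu_{K_1}h\ge cs^\eta h^{-2\beta}\ge cn^{-\epsilon_0/8}h^{-2\beta}.$$
Dividing by (18) gives $\Pi_{n,m}\ge n^{\epsilon_0/4}$ for all large $n$. ∎
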